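# Discrete Bases without Dense Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrete Basis Problem asks for $k$ Boolean vectors whose disjunctions approximate the rows of a Boolean matrix. It is commonly treated as a search for dense submatrices. We show that a good basis can exist when there are no large dense submatrices to find.

For every fixed $\varepsilon>0$ and all large $n$, we construct an $n\times n$ matrix that has a basis of $2^{O((\log\log n)^2)}$ vectors with error at most $\varepsilon n^2$. Yet every submatrix with at least $c_\varepsilon\log n$ rows and columns has density $1/2\pm\varepsilon$, as in a uniformly random matrix. On this matrix, disjoint bases, clusterings, covers by dense tiles and unrounded non-negative factorizations all need $\Omega(n/\log n)$ components to beat a constant matrix by more than $\varepsilon n^2$.

A sparse version needs only $(\log n)^{O(1)}$ basis vectors, which makes the gap in $L_1$-error exponential in a power of $k$. For the singular value decomposition we prove a smaller, nearly quadratic gap on a different matrix.

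**Keywords:** Discrete basis, non-negative matrix factorization, database tiling, bicliques, Ramsey graphs, SVD.

## 1 Introduction

A discrete basis describes a Boolean matrix by a short list of Boolean vectors, so that each row is close to a disjunction of some of them. Miettinen [Mie05] introduced the Discrete Basis Problem (DBP) as a Boolean counterpart of principal component analysis. He showed that its partition version is a clustering problem. He also compared the general version with discrete PCA, bicliques and database tiling, and left the exact relations for future work.

A basis vector and the rows that use it mark a submatrix on which the reconstruction is 1. If the reconstruction is good, one expects these submatrices to consist mostly of 1s. Miettinen's Association algorithm and many of its successors are built on this expectation (see the survey [MN20]). One also expects data with a small Boolean basis to be at least partly explained by other models that add up non-negative parts.

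We prove that both expectations can fail almost completely. Fix $\varepsilon>0$. Our main result, Theorem 2.8, gives an $n\times n$ matrix with two properties.

1. A basis of $2^{O((\log\log n)^2)}$ vectors reproduces all but $\varepsilon n^2$ entries.
2. Every submatrix whose sides are at least $c_\varepsilon\log n$ has density within $\varepsilon$ of a prescribed value, such as $1/2$.

The order $\log n$ is optimal, since every Boolean matrix has a constant submatrix with sides of that order [KST54]. For density $1/2-\varepsilon$, we show that no method whose output is a sum of non-negative rank-one matrices, or a union of dense submatrices, makes real progress with $o(n/\log n)$ components. The trivial exact description has $n$ components.

These results are unconditional, and they hold for the best possible output of each method. They are worst-case results: the matrices come from a probabilistic construction in which the errors are placed deliberately. The lower bounds do not cover factorizations that are rounded afterwards, or those with negative entries. For the latter we prove only the weaker Theorem 3.5.

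Section 1.1 fixes the notation. Section 2 contains the construction and its sparse version. Section 3 derives the consequences for related methods and discusses earlier work, and Section 4 lists open problems.

### 1.1 Notation

Matrices are written in boldface. We write $\|\mathbf A\|_1=\sum|a_{ij}|$ and $\|\mathbf A\|_F^2=\sum a_{ij}^2$, and inequalities between matrices are entrywise. The Boolean product of $\mathbf S\in\{0,1\}^{n\times k}$ and $\mathbf B\in\{0,1\}^{k\times n}$ is
$$(\mathbf S\otimes\mathbf B)_{ij}=\bigvee_{l=1}^k (s_{il}\wedge b_{lj}).$$
The rows of $\mathbf B$ are the *basis vectors*. Given $\mathbf C$ and $k$, the DBP minimizes $\|\mathbf C-\mathbf S\otimes\mathbf B\|_1$.

Logarithms are in base 2, except for $\ln$. Entropy is denoted by $H$ and mutual information by $I$. The *deficiency* of a random variable $X$ on a finite set $\Omega$ is $D(X)=\log|\Omega|-H(X)$.

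**Definition 1.1 (tiles).** A *tile* is a set $U\times V$ of positions. Its *density* in $\mathbf C$ is the fraction of these positions that hold a 1. The tile is *dense* if its density exceeds $1/2$, and *$s$-thick* if $|U|\ge s$ and $|V|\ge s$.

Thus $\mathbf S\otimes\mathbf B$ is the indicator matrix of a union of $k$ tiles, and every such union is a Boolean product with $k$ basis vectors.

## 2 Bases without dense tiles

Section 2.1 explains the idea. Section 2.2 builds a function of independent bits whose mean hardly changes when a few bits are fixed. Section 2.3 turns such a function into a matrix whose density hardly changes when we pass to a thick tile. Sections 2.4 and 2.5 prove the main theorem and its sparse version.

### 2.1 The idea

A covered 0 is charged only once, however many tiles cover it. So every tile of a basis may contain many 0s, provided that all tiles place their 0s in the same small set.

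**Example 2.1 (overshooting a threshold).** Let the rows and columns be random sets whose intersections have roughly a Poisson distribution with a large mean $\lambda$. Take $t$ much larger than $\lambda$, and put a 1 where the intersection has exactly $t$ elements. For each $t$-set, take the tile of rows and columns that contain it.

These tiles cover the pairs that share at least $t$ elements. So far out in the tail, nearly all such pairs share exactly $t$, and the union of the tiles is accurate. Inside any single tile, however, a typical pair shares the $t$ prescribed elements and about $\lambda$ more. Each tile therefore consists almost entirely of 0s. □

We will take the disjunction of many independent copies of this example, to raise the density, and fill the overshooting positions at random. The work lies in controlling all thick tiles, including those unrelated to the basis.

### 2.2 A function that resists restrictions

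Throughout Section 2, $1/\delta\ge100$ and $\lambda\ge\delta^{-2}$ are integers, and $q\ge1/\delta$ is a power of two. Put
$$K=\lambda q,\qquad t=\lambda/\delta,\qquad \tau=e^{-\delta^2\lambda/3},\qquad \pi=\Pr[\mathrm{Bin}(K,1/q)\ge t].$$

**Definition 2.2 (restrictions).** In the *free distribution* on $\{0,1\}^N$, the bits are independent and each equals 1 with probability $1/q$. A *restriction* is obtained from it by fixing at most $q$ bits to arbitrary values.

The first lemma says that a binomial variable that reaches a level near its mean rarely stops there, while one that reaches the far tail almost always does.

**Lemma 2.3.**

(a) *If $X\sim\mathrm{Bin}(K',1/q)$ with $K-q\le K'\le K$, then for every integer $j$,*
$$\Pr[X=j]\le6\delta\Pr[X\ge j]+\tau .$$

(b) *We have $\delta^{2t}\le\pi\le\tau$ and $\Pr[\mathrm{Bin}(K,1/q)>t]\le2\delta\pi$.*

*Proof.* The Chernoff bound gives $\Pr[X\ge(1+\delta)\lambda]\le\tau$. This proves $\pi\le\tau$, and it proves (a) for $j\ge(1+\delta)\lambda$. For negative $j$, (a) is trivial.

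Consider the ratios
$$r_i=\frac{\Pr[X=i+1]}{\Pr[X=i]}=\frac{K'-i}{(i+1)(q-1)} .$$
If $1\le i+1\le(1+2\delta)\lambda$, then
$$r_i\ge\frac{(\lambda-1)q-2\lambda}{(1+2\delta)\lambda q}\ge\frac{1-3\delta}{1+2\delta}\ge1-5\delta .$$
Let $0\le j<(1+\delta)\lambda$. Since $1/\delta\le\delta\lambda$, this bound applies to the first $1/\delta$ steps from $j$. Hence
$$\Pr[X\ge j]\ge\Pr[X=j]\sum_{a=0}^{1/\delta-1}(1-5\delta)^a\ge\frac{1-e^{-5}}{5\delta}\Pr[X=j]\ge\frac{\Pr[X=j]}{6\delta},$$
which completes (a).

Now let $K'=K$. For $i\ge t$ we have $r_i\le\delta q/(q-1)\le2\delta$. Summing over $i$ gives $\Pr[X>t]\le2\delta\pi$. Finally,
$$\pi\ge\Pr[X=t]\ge(K/t)^tq^{-t}(1-1/q)^K\ge\delta^t4^{-\lambda}\ge\delta^{2t}.\qquad\blacksquare$$

Divide $N=MK$ bits into $M$ *groups* of $K$ bits. The *height* $h(z)$ of $z\in\{0,1\}^N$ is the largest number of 1s in a group. For $0<\rho\le1/2$, define
$$\varphi_\rho(z)=\begin{cases}0&\text{if }h(z)<t,\\ 1&\text{if }h(z)=t,\\ \rho&\text{if }h(z)>t.\end{cases}$$

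**Lemma 2.4.** *Suppose that $\tau\le\delta/q$, and let $M$ be the least integer with $(1-\pi)^M\le1-\rho$. Then $M\le\delta^{-2t}$, and $\Pr[h>t]\le2\delta$ in the free distribution. Under every restriction, the mean of $\varphi_\rho$ is within $10\delta$ of $\rho$.*

*Proof.* By minimality, $(1-\pi)^{M-1}>1-\rho\ge1/2$. Thus $M\pi\le\ln2+\pi\le1$, and so $M\le\delta^{-2t}$. In the free distribution, the choice of $M$ and Lemma 2.3(b) give
$$\rho\le\Pr[h\ge t]\le\rho+\pi,\qquad\Pr[h>t]\le2\delta\pi M\le2\delta .$$

Consider a restriction. It fixes bits in $l\le q$ groups. Let $h'$ be the height of these groups and $h''$ the height of the others, an empty family having height 0. The two heights are independent.

Let $Z_1,\dots,Z_l$ be the numbers of 1s in the affected groups. They are independent, and each is a constant plus a variable of the kind in Lemma 2.3(a). If $h'=t$, then the first $Z_a$ that is at least $t$ equals $t$. Therefore
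$$\Pr[h'=t]\le\sum_{a=1}^l\Pr[Z_1,\dots,Z_{a-1}<t]\,\bigl(6\delta\Pr[Z_a\ge t]+\tau\bigr)\le6\delta+q\tau\le7\delta .$$

Leaving out $l$ groups lowers the probability of reaching height $t$ by at most $l\pi\le\delta$. So $\Pr[h''\ge t]$ is within $\delta$ of $\rho$. Also, $\Pr[h''>t]\le2\delta$.

Given $h'<t$, the mean of $\varphi_\rho$ is $\Pr[h''\ge t]-(1-\rho)\Pr[h''>t]$, which is within $3\delta$ of $\rho$. Given $h'>t$, it is exactly $\rho$. The remaining case has probability at most $7\delta$. ■

### 2.3 From functions to matrices

Let $\Sigma=\mathbb F_q^r$, where $r$ is the least integer for which $b=\log|\Sigma|$ satisfies
$$b\ge4\log(2qN/\delta).$$
Rows and columns will carry labels from $\Omega=\Sigma^N$. For $x,y\in\Omega$, define $z(x,y)\in\{0,1\}^N$ by setting $z_i=1$ exactly when $\langle x_i,y_i\rangle=0$.

In this subsection, $\varphi\colon\{0,1\}^N\to[0,1]$ is any function whose mean lies in $[\alpha,\beta]$ under every restriction, and $\psi(x,y)=\varphi(z(x,y))$.

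The next lemma is an average-case form of the junta theorems of Göös et al. [GLM+16] and of Kothari, Meka and Raghavendra [KMR17]. We prove the form that we need.

**Lemma 2.5.** *Let $X$ and $Y$ be independent random variables on $\Omega$, and let $\Delta=D(X)+D(Y)$. Then*
$$\alpha-\delta-\Delta/q\le\mathrm E\,\psi(X,Y)\le\beta+\delta+\Delta/q .$$
*If $X$ and $Y$ are uniform, then every event concerning $z(X,Y)$ has probability within a factor $1\pm\delta$ of its probability in the free distribution.*

*Proof.* We reveal information about $X$ and $Y$ in steps. We maintain a set $A\subseteq\{1,\dots,N\}$, initially empty, such that the conditioned variables $X'$ and $Y'$ are independent and are both constant on $A$. The potential
$$\Phi=2b(N-|A|)-H(X')-H(Y')$$
is then non-negative, and initially it equals $\Delta$.

Suppose that there are a non-empty set $J$ disjoint from $A$ and a value $a\in\Sigma^J$ with
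$$p=\Pr[X'_J=a]>2^{-3b|J|/4}.$$
Reveal whether $X'_J=a$. If so, also reveal $Y'_J$ and add $J$ to $A$. We allow the same step with the roles of $X'$ and $Y'$ exchanged. Each step shrinks a support or enlarges $A$, so after boundedly many steps none is possible.

The information revealed in one step has entropy at most
$$p\log\frac1p+(1-p)\log\frac1{1-p}+pb|J|\le p\Bigl(\frac74b|J|+\log e\Bigr).$$
The expected increase of $|A|$ is $p|J|$. As $b\ge10$, the expected change of $\Phi$ is at most
$$p\bigl(\log e-b|J|/4\bigr)\le-p|J|.$$
So the expectation of $\Phi+|A|$ never increases. At the end $\mathrm E|A|\le\Delta$, and hence $\Pr[|A|>q]\le\Delta/q$.

Fix a final state and a non-trivial additive character $\chi$ of $\mathbb F_q$. Let $(c_i)_{i\notin A}$ be a non-zero vector over $\mathbb F_q$ with support $J$. The matrix with entries $\chi(\sum_{i\in J}c_i\langle x_i,y_i\rangle)$, indexed by $\Sigma^J\times\Sigma^J$, has orthogonal rows and operator norm $2^{b|J|/2}$. Since no step is possible, the probability vectors of $X'_J$ and $Y'_J$ have Euclidean norm at most $2^{-3b|J|/8}$. Hence
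$$\Bigl|\mathrm E\,\chi\Bigl(\sum_{i\in J}c_i\langle X'_i,Y'_i\rangle\Bigr)\Bigr|\le2^{-b|J|/4}.$$
The sum of these bounds over all non-zero vectors is at most
$$(1+q2^{-b/4})^N-1\le e^{\delta/2}-1\le\delta.$$

By Fourier inversion, the vector $(\langle X'_i,Y'_i\rangle)_{i\notin A}$ takes each value with probability $(1\pm\delta)q^{-(N-|A|)}$. The bits $z_i$ with $i\in A$ are constant. So if $|A|\le q$, the distribution of $z(X',Y')$ is pointwise within a factor $1\pm\delta$ of a restriction. Averaging over the final states proves the first claim.

For uniform $X$ and $Y$ no step is possible at the start, and the second claim follows with $A=\emptyset$. ■

We now draw row labels $x^1,\dots,x^n$ and column labels $y^1,\dots,y^n$ uniformly and independently from $\Omega$. From here on, assume that $n\ge4$, that $q$ is the least power of two with $q\ge8\delta^{-1}\log n$, and that
$$s=2\lceil8\delta^{-2}\log n\rceil .$$

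A tile may be chosen after the labels are seen, so its labels need not be independent. We restore approximate independence by conditioning on some of them, as in correlation rounding [RT12].

**Lemma 2.6.** *For a fixed $s\times s$ tile, the average of $\psi(x^i,y^j)$ over the tile lies outside $[\alpha-3\delta,\beta+3\delta]$ with probability at most $2n^{-4s}$.*

*Proof.* Number the rows and columns of the tile from 1 to $s$. Let $\mathcal E$ be the event that the average exceeds $\beta+3\delta$. Suppose that $\Pr[\mathcal E]>n^{-4s}$, and condition on $\mathcal E$ for the rest of the argument.

The $2s$ labels now have joint deficiency at most $4s\log n$. Their distribution is invariant under permuting the rows and, separately, the columns. In particular, $\mathrm E\,\psi(x^i,y^j)>\beta+3\delta$ for all $i,j\le s$.

Put $W_j=(x^1,y^1,\dots,x^j,y^j)$. For $0\le j<s$, let
$$d_j=2\log|\Omega|-H(x^{j+1},y^{j+1}\mid W_j)=2\log|\Omega|-H(x^s,y^s\mid W_j).$$
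By the chain rule, these non-negative numbers sum to at most $4s\log n$. The second expression shows that they are non-decreasing. Hence $d_j\le8\log n$ for $j\le s/2$.

For $j<s/2$, symmetry gives
$$I(x^{j+1};y^{j+1}\mid W_j)=I(x^s;y^{j+1}\mid W_j)\le H(x^s\mid W_j)-H(x^s\mid W_{j+1}).$$
The right-hand sides sum to at most
$$\log|\Omega|-H(x^s\mid W_{s/2})\le d_{s/2}\le8\log n.$$
So some $j<s/2$ has $I(x^{j+1};y^{j+1}\mid W_j)\le16(\log n)/s\le\delta^2$.

For each value $w$ of $W_j$, let $X_w$ and $Y_w$ be independent variables with the conditional distributions of $x^{j+1}$ and $y^{j+1}$. By Pinsker's inequality and concavity, the total variation distance between $(X_w,Y_w)$ and the true conditional pair is at most $\delta$ on average. The average of $D(X_w)+D(Y_w)$ is at most $d_j\le8\log n\le\delta q$. Lemma 2.5 now gives
$$\mathrm E\,\psi(x^{j+1},y^{j+1})\le\beta+3\delta,$$
a contradiction. The lower tail follows by applying the same argument to $1-\varphi$. ■

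Finally, given the labels, we draw the entries of $\mathbf C$ independently with $\Pr[c_{ij}=1]=\psi(x^i,y^j)$.

**Lemma 2.7.**

(a) *With probability at least $1-4n^{-2s}$, every $s$-thick tile of $\mathbf C$ has density in $[\alpha-4\delta,\beta+4\delta]$.*

(b) *Let $\mathbf F$ be the Boolean matrix with $f_{ij}=1$ exactly when $h(z(x^i,y^j))\ge t$. Then $\mathbf F$ is a Boolean product with at most $N^{14t}$ basis vectors.*

*Proof.* (a) By Hoeffding's inequality, the density of a fixed $s\times s$ tile differs from its average of $\psi$ by more than $\delta$ with probability at most $2e^{-2\delta^2s^2}\le2n^{-4s}$. Combine this with Lemma 2.6 and take a union bound over the at most $n^{2s}$ such tiles. The density of a larger tile is the average of the densities of its $s\times s$ subtiles.

(b) For every set $T$ of $t$ bits within one group and every $a\in\Sigma^T$, form a tile. Its rows are those whose label $x$ has $x_T=a$. Its columns are those whose label $y$ has $\langle a_l,y_l\rangle=0$ for all $l\in T$. The union of these tiles is exactly the set of 1s of $\mathbf F$.

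There are at most $N^t|\Sigma|^t$ tiles. Since $2/\delta\le q\le N$, we have $|\Sigma|\le q(2qN/\delta)^4\le N^{13}$. ■

### 2.4 The main theorem

**Theorem 2.8.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/10$, $0<\rho\le1/2$ and $n\ge4$. Then there are matrices $\mathbf C\in\{0,1\}^{n\times n}$, $\mathbf S\in\{0,1\}^{n\times k}$ and $\mathbf B\in\{0,1\}^{k\times n}$ such that*

1. *$\log k\le c\,\varepsilon^{-7}(\log\log n)^2$;*
2. *$\mathbf C\le\mathbf S\otimes\mathbf B$ and $\|\mathbf C-\mathbf S\otimes\mathbf B\|_1\le\varepsilon n^2$;*
3. *for some $s\le c\,\varepsilon^{-2}\log n$, every $s$-thick tile of $\mathbf C$ has density within $\varepsilon$ of $\rho$.*

*Proof.* Take $\delta=1/\lceil14/\varepsilon\rceil$, take $q$ and $s$ as in Section 2.3, and let
$$\lambda=\lceil3\delta^{-2}\ln(q/\delta)\rceil .$$
Then $\tau\le\delta/q$. Choose $M$ as in Lemma 2.4, and construct $\mathbf C$ from $\varphi=\varphi_\rho$. Let $\mathbf S\otimes\mathbf B=\mathbf F$ be the product in Lemma 2.7(b).

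By Lemmas 2.4 and 2.7(a), with probability greater than $1/2$ every $s$-thick tile has density within $14\delta\le\varepsilon$ of $\rho$.

The matrices $\mathbf C$ and $\mathbf F$ agree wherever the height is at most $t$, and $\mathbf F$ is 1 elsewhere. So $\mathbf C\le\mathbf F$. By Lemma 2.4 and the second claim of Lemma 2.5,
$$\mathrm E\|\mathbf C-\mathbf F\|_1\le(1+\delta)2\delta n^2\le3\delta n^2.$$
By Markov's inequality, the error is at most $6\delta n^2\le\varepsilon n^2$ with probability at least $1/2$. Hence some outcome satisfies both 2 and 3.

For 1, we have $N\le\delta^{-2t}\lambda q$, and so $\log N=O(t\log(1/\delta))$. Also $t=O(\delta^{-3}\log(1/\delta)\log\log n)$. Therefore
$$\log k\le14t\log N=O\bigl(\delta^{-6}\log^3(1/\delta)(\log\log n)^2\bigr)=O\bigl(\varepsilon^{-7}(\log\log n)^2\bigr).\qquad\blacksquare$$

The constant $c$ does not depend on $\varepsilon$. For large $n$ we may thus take $\varepsilon=1/\log\log n$. The error is then $o(n^2)$ and all thick tiles have density $\rho\pm o(1)$, while $k=2^{O((\log\log n)^9)}$.

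### 2.5 The sparse version

For sparse data, the error is naturally measured relative to the number of 1s, as in the experiments of [Mie05]. With this measure one group suffices, and the basis becomes polylogarithmic.

**Theorem 2.9.** *For every $0<\varepsilon\le1/10$ there are $c_\varepsilon,\gamma_\varepsilon>0$ such that the following holds for all large $n$. There is a matrix $\mathbf C\in\{0,1\}^{n\times n}$ with $\|\mathbf C\|_1\ge\gamma_\varepsilon n^2$ such that*

1. *some Boolean product with at most $(\log n)^{c_\varepsilon}$ basis vectors has error at most $\varepsilon\|\mathbf C\|_1$;*
2. *for some $s\le c_\varepsilon\log n$, every $s$-thick tile of $\mathbf C$ has density at most $\varepsilon$.*

*Proof.* Take $\delta$, $q$ and $s$ as before, but let $M=1$ and $\lambda=\lceil3\delta^{-2}\ln(1/\delta)\rceil$. Let $\varphi$ be the indicator of $h=t$. By Lemma 2.3(a), its mean is at most $6\delta+\tau\le7\delta$ under every restriction. By Lemma 2.7(a), part 2 fails with probability at most $4n^{-2s}$.

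Now $t$ depends only on $\varepsilon$, and $N=\lambda q=O_\varepsilon(\log n)$. So $\mathbf F$ has $(\log n)^{O_\varepsilon(1)}$ basis vectors.

Lemmas 2.3(b) and 2.5 give
$$\mathrm E\|\mathbf C\|_1\ge(1-3\delta)\pi n^2,\qquad \mathrm E\|\mathbf C-\mathbf F\|_1\le3\delta\pi n^2.$$
Hence $Z=\|\mathbf C\|_1-\varepsilon^{-1}\|\mathbf C-\mathbf F\|_1$ has mean at least $\pi n^2/2$. Since $Z\le n^2$, the event $Z\ge\pi n^2/4$ has probability at least $\pi/4\ge\delta^{2t}/4$. For large $n$ this exceeds $4n^{-2s}$. An outcome in this event for which part 2 also holds proves the theorem, with $\gamma_\varepsilon=\delta^{2t}/4$. ■

## 3 Related work

We now compare the DBP with the methods that Miettinen listed as its relatives. Section 3.1 treats non-negative models, Section 3.2 tilings and bicliques, and Section 3.3 the SVD. Section 3.4 describes the closest earlier results.

In Sections 3.1 and 3.2, $\mathbf C^*$ denotes the matrix of Theorem 2.8 with $\rho=1/2-\varepsilon$. It has no dense $s$-thick tile. If $s\le n$, then $\|\mathbf C^*\|_1\ge(1/2-2\varepsilon)n^2$.

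### 3.1 Discrete PCA and disjoint bases

Call a sum of $R\ge1$ non-negative rank-one matrices a *non-negative model with $R$ components*. Non-negative matrix factorization [LS99] outputs such a model. The fitted mean matrices of multinomial PCA [Bun02], pLSI [Hof99], LDA [BNJ03] and the Aspect Bernoulli model [KBH04] have the same form.

A clustering with $R$ non-negative centres is also such a model. So is a solution to the disjoint or partition version of the DBP, because $\mathbf S\otimes\mathbf B=\mathbf S\mathbf B$ when the basis vectors are disjoint.

**Lemma 3.1.** *Suppose that $\mathbf C\in\{0,1\}^{n\times n}$ has no dense $s$-thick tile. Then every non-negative model $\mathbf P$ with $R$ components satisfies*
$$\|\mathbf C-\mathbf P\|_1\ge\|\mathbf C\|_1-2Rsn,\qquad\|\mathbf C-\mathbf P\|_F^2\ge\|\mathbf C\|_1-\frac{n^2}4-2Rsn .$$

*Proof.* We may assume that $s\le n$. Write $\mathbf P=\sum_l\mathbf u_l\mathbf v_l^T$ with non-negative vectors. Cap the entries of each vector at its $s$th largest entry, and call the resulting model $\mathbf P'$. Then $0\le\mathbf P'\le\mathbf P$, and the two matrices differ in at most $2Rsn$ positions.

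Each non-empty level set $\{i:u'_i>a\}$ of a capped vector has at least $s$ elements. So $\mathbf P'$ is a non-negative combination of indicators of $s$-thick tiles. It follows that
$$2\sum c_{ij}p'_{ij}\le\sum p'_{ij}.$$
For $c\in\{0,1\}$ and $p\ge0$ we have $|c-p|\ge c+p-2cp$. Summing over all positions gives $\|\mathbf C-\mathbf P'\|_1\ge\|\mathbf C\|_1$. Similarly,
$$\|\mathbf C-\mathbf P'\|_F^2\ge\|\mathbf C\|_1+\sum\bigl((p'_{ij})^2-p'_{ij}\bigr)\ge\|\mathbf C\|_1-n^2/4 .$$
Raising a non-negative entry lowers either loss by at most 1. Returning from $\mathbf P'$ to $\mathbf P$ therefore saves at most $2Rsn$. ■

**Corollary 3.2.** *Every non-negative model $\mathbf P$ with $R\le\varepsilon n/(2s)$ components satisfies*
$$\|\mathbf C^*-\mathbf P\|_1\ge(1/2-3\varepsilon)n^2,\qquad\|\mathbf C^*-\mathbf P\|_F^2\ge(1/4-3\varepsilon)n^2 .$$

Here $\varepsilon n/(2s)=\Omega(\varepsilon^3n/\log n)$. For comparison, the constant matrix $1/2$ has errors $n^2/2$ and $n^2/4$.

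The conclusion does not depend on the presence of noise. The matrix $\mathbf F=\mathbf S\otimes\mathbf B$ has an exact basis of $k$ vectors, and the triangle inequality gives $\|\mathbf F-\mathbf P\|_1\ge(1/2-4\varepsilon)n^2$. It does matter that $\mathbf P$ is not rounded, since $\mathbf S\otimes\mathbf B$ is itself obtained by thresholding $\mathbf S\mathbf B$.

For the matrix of Theorem 2.9, Lemma 3.1 shows that $L_1$-error below $(1-\varepsilon)\|\mathbf C\|_1$ requires $\Omega_\varepsilon(n/\log n)$ components. In terms of the size $k$ of its basis, this is $2^{k^{\Omega_\varepsilon(1)}}$.

There is a limit to such gaps. Bottesch, Gavinsky and Klauck [BGK15, Theorem 17], improving [BFS86], showed the following. Under any product distribution, disjointness of two subsets of a $k$-set has a deterministic protocol with error $\eta$ that uses $O(\sqrt k\log(1/\eta))$ bits.

Apply this to a random row of $\mathbf S$ and a random column of $\mathbf B$. The accepting transcripts define disjoint tiles. So every Boolean product with $k$ basis vectors is within $L_1$-distance $\eta n^2$ of a non-negative model with $2^{O(\sqrt k\log(1/\eta))}$ components. The gap $2^{k^{\Omega(1)}}$ thus has the largest possible form. Taking $\eta=\varepsilon$ and using Corollary 3.2, we also obtain the following.

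**Corollary 3.3.** *For fixed $\varepsilon$ there is $a>0$ such that, for large $n$, every Boolean product with at most $a\log^2n$ basis vectors has error at least $(1/2-4\varepsilon)n^2$ on $\mathbf C^*$.*

As $k$ grows, the optimal error on $\mathbf C^*$ therefore stays nearly flat for a long time, and later falls to at most $\varepsilon n^2$.

### 3.2 Tilings and bicliques

Database tiling [GGM04] covers a matrix with tiles that contain no 0s. The $\alpha/\beta$ concepts of [BRB05] and the conjunctive clusters of [MRS03] tolerate a few 0s. The following bound allows any tile with more 1s than 0s, and it allows overlaps.

**Corollary 3.4.** *Every union of $R\le\varepsilon n/s$ dense tiles of $\mathbf C^*$, where $R\ge1$, has error at least $(1/2-3\varepsilon)n^2$.*

*Proof.* A dense tile is not $s$-thick, so it has at most $sn$ positions. At least $\|\mathbf C^*\|_1-Rsn$ of the 1s remain uncovered. ■

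The greedy phase of the Association algorithm uses a candidate in a row only if it covers more 1s than 0s there. Each step therefore adds a dense tile. Corollary 3.4 applies to the cover built in this phase, whatever threshold is chosen and however the candidates are generated. It does not apply if the usage of the basis vectors is optimized again afterwards.

The direction of the errors in Theorem 2.8 is essential. If $\mathbf S\otimes\mathbf B\le\mathbf C^*$, then all non-empty tiles of the product are dense, and Corollary 3.4 applies. For fixed $\varepsilon$, permission to cover $\varepsilon n^2$ 0s reduces the number of basis vectors from $\Omega(n/\log n)$ to $2^{O((\log\log n)^2)}$.

### 3.3 Singular value decomposition

Lemma 3.1 does not apply to components with negative entries. Shared errors still give Boolean bases a polynomial advantage over the SVD. This follows from a theorem of Alon, Moitra and Sudakov [AMS12, Theorem 2.6]. For every $\gamma>0$ and infinitely many powers of two $m$, there is a graph on $m$ vertices that misses $o(m^2)$ edges and whose edges are covered by at most $m^{1+\gamma}$ induced matchings.

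**Theorem 3.5.** *For every $\gamma>0$ and infinitely many $n$, there is a matrix $\mathbf C\in\{0,1\}^{n\times n}$ that has a basis of at most $n^{1/2+\gamma}$ vectors with error $o(n^2)$, while every real matrix $\mathbf P$ of rank $R$ satisfies*
$$\|\mathbf C-\mathbf P\|_F^2\ge n(n-R-1)/4.$$

*Proof.* Identify the vertices of the graph with $\mathbb F_2^{\log m}$, and let $n=m^2$. Index the rows and columns by pairs of vertices. In row $(u,x)$ and column $(v,y)$, put the entry $\langle x,v\rangle+\langle u,y\rangle\in\mathbb F_2$.

Let $\mathbf J$ be the all-ones matrix. Then $\mathbf J-2\mathbf C$ is a Hadamard matrix, so all its singular values equal $\sqrt n$. Since $\mathbf J-2\mathbf P$ has rank at most $R+1$, the Eckart–Young theorem gives the lower bound.

For each matching and each $\sigma\in\mathbb F_2$, form a tile as follows, writing $\bar u$ for the partner of a matched vertex $u$. Take the rows $(u,x)$ with $u$ matched and $\langle x,\bar u\rangle=\sigma$. Take the columns $(v,y)$ with $v$ matched and $\langle\bar v,y\rangle=\sigma+1$.

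If $u$ and $v$ are adjacent and both lie in an induced matching, then $v=\bar u$. Every edge lies in one of the matchings. So the union of the tiles agrees with $\mathbf C$ wherever $u$ and $v$ are adjacent, which is in all but $o(n^2)$ positions. For large $n$ there are at most $2m^{1+\gamma}\le n^{1/2+\gamma}$ tiles. ■

### 3.4 Analogues in communication complexity

The closest earlier separation known to us is due to Babai, Frankl and Simon [BFS86]. They showed that set intersection on $k$ elements needs $\Omega(\sqrt k)$ bits of communication under a product distribution, for small constant error. In their matrix, each basis vector gives a tile full of 1s, so tiling solves the instance exactly. Theorem 2.8 excludes every thick tile of unusual density, and it rules out even a small improvement over a constant matrix. The link between non-negative approximation and tiles was studied for entrywise error by Kol et al. [KMSY14].

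Put $m=\log n$, and fix $\varepsilon$ and $\rho=1/2$. Part 3 of Theorem 2.8 says that $\mathbf C$ is a two-source extractor [CG88] for $m$-bit sources of min-entropy $\log m+O(1)$. Parts 1 and 2 say that it is $\varepsilon$-close to a function of nondeterministic communication complexity $O(\log^2m)$.

Approximation by such functions is the distributional form of Arthur–Merlin communication. That model was known to escape rectangle bounds for partial functions, under distributions with correlated inputs [Kla11, GLM+16]. The DBP weighs all positions equally, so it requires independent inputs.

Three other works use related ideas. Huang, Ivanov and Viola [HIV21] showed that small DNFs of parities compute one-sided affine extractors. Chattopadhyay and Zuckerman [CZ19] built two-source extractors from functions that resist the influence of a few bits. Blais and Tan [BT15] showed that allowing errors makes DNFs for parity much smaller.

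## 4 Conclusions and future work

A Boolean matrix can have a very small and accurate discrete basis while all its thick submatrices have nearly the same density. Hence, in the worst case, the DBP cannot be replaced by its disjoint version, by tiling or by an unrounded discrete PCA model, even if these may use almost as many components as there are rows. The absence of large dense submatrices also does not show that a good basis is absent.

Several questions remain open. The smallest basis possible in Theorem 2.8, for fixed small $\varepsilon$ and density near $1/2$, has between $\Omega(\log^2n)$ and $2^{O((\log\log n)^2)}$ vectors, and we have not closed this gap. Our construction is not explicit. We also do not know whether the nearly quadratic advantage over the SVD can be made superpolynomial.

Finally, an algorithm that finds bases of this kind must accept basis vectors that are useless one at a time and useful only together. Designing such an algorithm is a natural next goal.
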